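# SAME STATES, DIFFERENT PATHS: SHARP LIMITS ON REORDERING GAUSSIAN FORECAST ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal calibration of a stochastic forecaster aims to change how states follow one another without changing which states occur. We study the strongest form of this aim: one finite ensemble whose members follow one path law, and whose states, permuted between members at each time, follow another. With independently drawn states, this takes exponentially many members in the effective spatial dimension. We allow dependent members designed for the two laws, and consider centered Gaussian laws over $H\ge3$ frames with equal one-time marginals. Suppose at least a fraction $\lambda$ of each covariance is white in time. We prove that one finite ensemble size serves all such pairs, in every dimension, if and only if $\lambda>\frac12(1-1/\sqrt{H-1})^2$. Below this threshold, we determine exactly how far the states must be moved in the worst case. When both laws also split into the same independent, time-stationary spatial modes, the optimal worst-case size is of order $H^{3/2}/\sqrt\lambda$ for $0<\lambda<1/2$ bounded away from $1/2$, and exactly $H$ for $1/2\le\lambda<1$. For separable Gaussian laws with fixed, stationary, nondegenerate temporal covariances, these ensembles make the detection budget of the joint Energy Score bounded in the dimension.

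## 1 INTRODUCTION

A forecast can visit the correct states and still connect them incorrectly. Anonymous (2026) show that the joint Energy Score (ES) has difficulty seeing such errors. With independent ensembles, the number of cases it needs grows linearly in the effective spatial dimension. They correct temporal dependence after training by correlating a generator's random inputs across time. This preserves the one-time law of the inputs, but the generated states change.

A stronger control would keep the states themselves. It would cut an ensemble into frames and join those frames into new trajectories, an operation we call *rethreading*. Every spatial field would stay intact, and every one-time statistic that ignores member labels would keep its realized value.

For independently drawn states, rethreading is impractical in high dimension, because no available state is a good successor of any other. The members of an ensemble need not be independent, however. This leads to our question: *how many members are needed for the same states to carry two different path laws, and when is this number independent of the dimension?*

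**Contributions.** Our results concern centered Gaussian path laws with equal one-time marginals, and ensembles designed with both laws known.

- **We find the exact threshold for dimension-free rethreading.** It is an explicit fraction of temporally white covariance. Below it, we find the sharp worst-case displacement of the states. The extremal examples are tracers stirred by two different chaotic maps (Theorem 1).
- **We find the optimal ensemble size for stationary spatial modes.** Its growth in the horizon changes from $H^{3/2}$ to $H$ when the white fraction reaches one half (Theorem 2). For two distinct autoregressive couplings, it lies between $H$ and $2H-2$ (Proposition 2).
- **We remove the dimension from the ES detection budget.** This holds in the separable Gaussian model with stationary, nondegenerate temporal covariances. The score is unchanged, and only the sampling differs (Proposition 3).

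**Relation to prior work.** The Schaake shuffle (Clark et al., 2004) and ensemble copula coupling (Schefzik et al., 2013) impose dependence by reordering samples. Choi et al. (2026) use related constructions on frozen forecasters. These methods treat scalar margins separately, whereas we keep whole fields intact and require exact path laws. Mathematically, our problem is close to positive semidefinite completion (Grone et al., 1984). Blekherman & Shu (2020) compute the diagonal shift needed for completion with scalar entries, on a class of graphs built from chordal and series-parallel graphs. Our threshold concerns blocks of unbounded size on line graphs of regular bipartite graphs, and is optimized over the graph. Appendix A credits the tools used in the proofs.

## 2 PROBLEM SETUP: RETHREADING AN ENSEMBLE

A path is a sequence $(x_0,\dots,x_{H-1})$ of states in $\mathbb R^d$, with $H\ge3$. Let $P$ and $Q$ be path laws that agree at each single time.

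**Rethreading.** An *$M$-member rethreading* of $(P,Q)$ consists of random arrays of states $X_{h,m}$ and $X'_{h,m}$, with $m\in\{1,\dots,M\}$, and permutations $\gamma_0,\dots,\gamma_{H-1}$ of the members. For an independent uniform index $J$, we require

$$(X_{h,J})_h\sim P,\qquad (X'_{h,\gamma_h(J)})_h\sim Q. \tag{1}$$

We call these the *original* and *new* paths. The joint law is otherwise arbitrary, so the permutations may depend on the states. The *displacement* $\delta\ge0$ is defined by

$$\delta^2=\frac{\mathbb E\sum_{h,m}\|X'_{h,m}-X_{h,m}\|^2}{\mathbb E\sum_{h,m}\|X_{h,m}\|^2}. \tag{2}$$

The rethreading is *exact* if $\delta=0$. An exact rethreading of latent inputs remains exact after any frame-wise decoder $x_h=g_h(z_h)$, however nonlinear.

**White-noise floor.** A *Gaussian pair* consists of $P=\mathcal N(0,\Sigma_P)$ and $Q=\mathcal N(0,\Sigma_Q)$ with the same one-time covariances. Let $\Sigma^\circ\neq0$ be the block-diagonal matrix of these covariances. The pair has *floor* $\lambda\in[0,1)$ if

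$$\Sigma_P\succeq\lambda\Sigma^\circ,\qquad \Sigma_Q\succeq\lambda\Sigma^\circ .$$

Thus a fraction $\lambda$ of each covariance can be attributed to noise that is independent across time.

**Independent states.** Suppose all states are independent draws from $\mathcal N(0,\Sigma_x)$, and let $D=(\operatorname{tr}\Sigma_x)^2/\|\Sigma_x\|_F^2$ be the effective dimension. The standard bound on Gaussian maxima gives

$$\mathbb E\max_n\langle X_{0,m},X_{1,n}\rangle\le\sqrt{2\log M}\,\|\Sigma_x\|_F .$$

Reaching lag-one correlation $\rho>0$ by permutation therefore needs $M\ge e^{\rho^2D/2}$. A dimension-free construction must use dependent members.

## 3 A SHARP THRESHOLD FOR DIMENSION-FREE RETHREADING

The answer depends on two angles in $[0,\pi/2)$, one set by the horizon and one by the floor:

$$\cos\theta=\frac{2\sqrt{H-1}}{H},\qquad \sin^2\phi=\lambda\,\frac{H-1}{H}. \tag{3}$$

**Theorem 1 (Rethreading threshold).** *Fix $H\ge3$, $\lambda\in[0,1)$ and $\delta\ge0$. There is a finite $M$ such that every Gaussian pair with floor $\lambda$, in every dimension, has an $M$-member rethreading of displacement at most $\delta$, if and only if*

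$$\delta>2\sin\left(\frac\theta2-\phi\right). \tag{4}$$

*In particular, such an $M$ exists for exact rethreading if and only if*

$$\lambda>\lambda_c(H):=\frac12\left(1-\frac1{\sqrt{H-1}}\right)^2. \tag{5}$$

*The conditions remain necessary for pairs that are stationary in time with one-time law $\mathcal N(0,I)$.*

For $H=15$, the threshold is about $0.268$. At the same horizon with no floor, (4) requires $\delta>1$. Whatever finite ensemble size is chosen, some pair then forces the states to move by more than their own root-mean-square size.

To see where $\theta$ comes from, draw a vertex for each original path and each new path. Each state becomes an edge joining the two paths that contain it. The result is an $H$-regular bipartite graph, and $\cos\theta$ is the spectral radius of the random walk on its covering tree.

The construction averages independent Gaussian fields over large trees inside this graph (Appendix B). The obstruction is a random field stirred by one cat map under $P$ and by another under $Q$. The two maps satisfy no common relation, so cycles in the graph give no advantage over the tree (Appendix C).

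## 4 ENSEMBLE SIZE FOR STATIONARY SPATIAL MODES

The hard pairs in Theorem 1 exchange energy between spatial modes. We now exclude this exchange and determine the ensemble size.

### 4.1 GENERAL TEMPORAL SPECTRA

Call a Gaussian pair *modal* if, in one orthonormal spatial basis, both laws split into independent real or circular complex modes. Call it *stationary modal* if each mode is also stationary in time. Different modes may have different temporal spectra.

This class includes separable pairs $\Sigma_x\otimes R$, $\Sigma_x\otimes R'$ with Toeplitz $R,R'$. By the Fourier transform, it also includes scalar fields on a periodic grid that are stationary in space and time.

Let $M^\star(H,\lambda)$ be the least $M$ for which every stationary modal pair with floor $\lambda$, in every dimension, has an exact $M$-member rethreading.

**Theorem 2 (Optimal size for stationary modes).** *For $0<\lambda<1/2$,*

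$$\frac{(1-2\lambda)^2}{18}\,\frac{H^{3/2}}{\sqrt\lambda}\ \le\ M^\star(H,\lambda)\ \le\ \left\lceil\frac{2H^{3/2}}{\sqrt\lambda}\right\rceil. \tag{6}$$

*For $1/2\le\lambda<1$, we have $M^\star(H,\lambda)=H$, and $H$ members suffice for every Gaussian pair with this floor.*

Both upper bounds use the cyclic shifts $\gamma_h(m)=m+h \pmod M$. The lower bound allows all permutations, including those chosen after seeing the states. Its example is a frozen field against a uniformly advected one, each observed with white noise.

Stationarity in time is needed for a polynomial size.

**Proposition 1 (Unsteady advection).** *Let $0\le\lambda<1/2$. If every modal pair with floor $\lambda$, stationary or not, has an exact $M$-member rethreading, then $M\ge2^{(1-2\lambda)^2H-2}$.*

### 4.2 AUTOREGRESSIVE LATENT COUPLINGS

Anonymous (2026) use the Gaussian input laws $\kappa_\rho$ with $\operatorname{Cov}(z_h,z_k)=\rho^{|h-k|}I$. These can be rethreaded without any floor.

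**Proposition 2 (Autoregressive couplings).** *For distinct $\rho,\rho'\in[0,1]$, the pair $(\kappa_\rho,\kappa_{\rho'})$ has an exact rethreading with $2H-2$ members in every dimension. No size below $H$ works in every dimension. The upper bound also holds when each temporal correlation function is a convex combination of the functions $\rho^{|\ell|}$.*

For a frame-wise decoder over 15 frames, 28 members can thus represent any two chosen couplings with identical decoded states. The proofs for this section are in Appendix D.

## 5 CONSEQUENCES FOR THE ENERGY SCORE

When the truth is $y\sim P$, the expected ES of $Q$ exceeds that of $P$ by half the energy distance $D_E(P,Q)$. For an unbiased one-case estimate $\hat\Delta$ of this gap, the *detection budget* of Anonymous (2026) is proportional to $\operatorname{Var}\hat\Delta/(\mathbb E\hat\Delta)^2$.

Draw two independent copies of an exact rethreading, independently of $y$. Write $X_m,Z_m$ for their original paths and $\tilde X_m,\tilde Z_m$ for their new paths. Define

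$$\hat\Delta=\frac1M\sum_m\left(\|\tilde X_m-y\|-\|X_m-y\|\right)-\frac1{2M^2}\sum_{m,n}\left(\|\tilde X_m-\tilde Z_n\|-\|X_m-Z_n\|\right). \tag{7}$$

Each distance involves two independent paths, so dependence between members causes no bias.

**Proposition 3 (Dimension-free detection budget).** *Fix distinct positive definite Toeplitz correlation matrices $R,R'$, and let $P=\mathcal N(0,\Sigma_x\otimes R)$ and $Q=\mathcal N(0,\Sigma_x\otimes R')$. Put*

$$\eta=\frac{\|R-R'\|_F}{H},\qquad D_t=\frac{H^2}{\max(\|R\|_F^2,\|R'\|_F^2)}.$$

*There is an $M$ independent of $\Sigma_x$ for which (7) has mean $\frac12D_E(P,Q)$ and, for an absolute constant $C$,*

$$\limsup_{D\to\infty}\frac{\operatorname{Var}\hat\Delta}{(\mathbb E\hat\Delta)^2}\le\frac{C}{D_t^2\,\eta^4}.$$

The relative ES gap still decays as $1/D$. The sampling noise now decays at the same rate, because its leading term depends only on which states are present and cancels. The linear growth of the budget in this model is therefore a property of independent sampling. We do not claim that (7) is optimal, or that it is the only way to cancel this term. The proof is in Appendix E.

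## 6 CONCLUSION

For Gaussian path laws, a dimension-free ensemble can always change its temporal dependence while keeping every state exactly when the white-noise floor exceeds $\lambda_c(H)$. Below that floor, (4) gives the sharp worst-case displacement. For stationary spatial modes, any positive floor suffices, and Theorem 2 gives the size.

The constructions treat two laws known in advance and use dependent members. They pass through frame-wise decoders, but not in general through networks that mix inputs across time, such as the Completer of Anonymous (2026). The lower bounds are worst-case statements in unbounded dimension. Optimal sizes for a sweep over many laws remain open.

## A RELATED WORK

**Trees and spectra.** Gluing consistent laws along an acyclic structure goes back to Vorob'ev (1962). The constant $2\sqrt{H-1}/H$ is due to Kesten (1959). The radial weights in Appendix B are the usual Alon–Boppana test vectors (Nilli, 1991). Csóka et al. (2015) and Backhausz et al. (2015) study Gaussian averages of this kind on graphs of large girth. We average whole glued fields in place of scalar noise, which lets the construction reproduce arbitrary cross-time covariances. The counting in Appendix C is the standard trace method.

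**Circulant embedding.** Periodic extension of a Toeplitz covariance is classical (Dembo et al., 1989; Dietrich & Newsam, 1997), as is the minimal extension of an exponential covariance. We claim no novelty for these tools, and prove the versions we need for completeness.

## B CONSTRUCTION ON GRAPHS OF LARGE GIRTH

**Proof of Theorem 1, sufficiency.** Fix an integer $r\ge3$. Finite $H$-regular graphs of arbitrarily large girth exist (Erdős & Sachs, 1963). Passing to the bipartite double cover, take a bipartite one of girth greater than $4r+8$, with $M$ vertices on each side.

By König's theorem, its edges split into $H$ perfect matchings, which we label by time. The edge of label $h$ at left vertex $m$ is the slot $(h,m)$. Let $\gamma_h(j)$ be the left end of the edge of label $h$ at right vertex $j$. The edges at a left vertex now form an original path, and those at a right vertex form a new path.

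*Weights.* For each vertex $v$, define a vector indexed by vertices $o$:

$$u_v(o)=\sqrt{\frac{H-1}{rH}}\,(H-1)^{-\operatorname{dist}(v,o)/2}\,\mathbf 1\{1\le\operatorname{dist}(v,o)\le r\}.$$

There are $H(H-1)^{j-1}$ vertices at distance $j\le r$, so $\|u_v\|=1$. For adjacent $v,v'$, summing over the vertices behind each of them gives

$$\langle u_v,u_{v'}\rangle=(1-1/r)\cos\theta=:\cos\theta_r .$$

For $v,v'$ at distance two, we sum over the vertices behind either one, their common neighbor, and its other $H-2$ branches. This gives

$$\langle u_v,u_{v'}\rangle=\frac{2r-3}{rH}+\frac{(r-1)(H-2)}{rH(H-1)}=:\beta_r .$$

Since $\sin\theta=(H-2)/H$, we have $1-\beta_r\to\frac H{H-1}\sin^2\theta$ as $r\to\infty$.

For an edge $e$ with left end $v$ and right end $v'$, define the unit vectors

$$f_t(e)=\frac{\sin((1-t)\theta_r)\,u_v+\sin(t\theta_r)\,u_{v'}}{\sin\theta_r},\qquad 0\le t\le1 .$$

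Fix $t\le1/2$. If $e\ne e'$ share their left end, computing $\frac12\|f_t(e)-f_t(e')\|^2$ shows that $\langle f_t(e),f_t(e')\rangle=1-\mu$, where

$$\mu=\frac{\sin^2(t\theta_r)}{\sin^2\theta_r}(1-\beta_r)\ \longrightarrow\ \frac H{H-1}\sin^2(t\theta). \tag{8}$$

The same holds for $f_{1-t}$ on edges that share their right end. If $t=0$ or $t\theta<\phi$, then $\mu\le\lambda$ for all large $r$. Assume this from now on.

*Local fields.* Let $P^0,Q^0$ be the centered Gaussian laws with covariances

$$\frac{\Sigma_P-\mu\Sigma^\circ}{1-\mu},\qquad \frac{\Sigma_Q-\mu\Sigma^\circ}{1-\mu}.$$

The floor makes these matrices positive semidefinite. Both laws have the original one-time marginals.

For each vertex $o$, the edges with an endpoint within distance $r$ of $o$ form a tree. We sample states $Y^o_e$ on this tree. First sample the edges at $o$, from $P^0$ if $o$ is a left vertex and from $Q^0$ otherwise. Then move outward to distance $r$. At each vertex one edge is already sampled, and we sample the others from the conditional law under $P^0$ or $Q^0$, according to the side.

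The one-time marginals agree, so the edges at every processed vertex have law $P^0$ or $Q^0$ as required. The field $Y^o$ is centered and jointly Gaussian. Take these fields independent over $o$, and zero outside their trees.

*Averaging.* Set

$$X_e=\sum_o f_t(e)(o)\,Y_e^o,\qquad X'_e=\sum_o f_{1-t}(e)(o)\,Y^o_e .$$

A nonzero weight occurs only when $e$ lies in the tree of $o$. The weights are unit vectors, so each state has the correct covariance. Two states on an original path have $1-\mu$ times the cross-covariance of $P^0$, which is the cross-covariance of $P$. Thus each original path has law $P$. In the same way, each new path has law $Q$.

The displacement is

$$\|f_t(e)-f_{1-t}(e)\|=2\sin(\theta_r/2-t\theta_r).$$

If $\phi>\theta/2$, take $t=1/2$ to obtain an exact rethreading. Otherwise, (4) lets us choose $t$, with $t=0$ or $t\theta<\phi$, such that $2\sin(\theta/2-t\theta)<\delta$. A large $r$ completes the construction. None of these choices depends on the pair or its dimension.

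Finally, $\phi>\theta/2$ means $\lambda(H-1)/H>(1-\cos\theta)/2$, which is (5). □

## C A SPECTRAL OBSTRUCTION

We first show that permutations chosen from the data give no advantage in unbounded dimension.

**Lemma 1 (Fixed permutations).** *Let $(P,Q)$ be a Gaussian pair. Suppose that for every $n$, the pair formed by $n$ independent spatial copies has an $M$-member rethreading of displacement at most $\delta$. Then $(P,Q)$ has one with nonrandom permutations, in which every original path has law $P$ and every new path has law $Q$.*

*Proof.* Restricting $(X,X')$ to each spatial copy gives $n$ vectors in $\mathbb R^{2HMd}$. Let $G_n$ be their empirical second-moment matrix.

By (1), the law of each original path is at most $M$ times the measure $P^{\otimes n}$. The law of large numbers therefore shows that its block of $G_n$ converges in probability to $\Sigma_P$. Likewise, the block of each new path converges to $\Sigma_Q$.

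The nonnegative variable $\sum_{h,m}\|X'_{h,m}-X_{h,m}\|^2/(nM\operatorname{tr}\Sigma_P)$ is a linear function of $G_n$ with mean at most $\delta^2$. Hence we can choose one outcome for each $n$ in which this variable is at most $\delta^2+o(1)$ and all $2M$ blocks are within $o(1)$ of their limits.

The chosen matrices are positive semidefinite with bounded diagonal. Along a subsequence, the permutations are constant and $G_n\to G$. A centered Gaussian vector with covariance $G$ is the required rethreading. □

All the classes in Theorems 1–2 and Propositions 1–2 are closed under independent spatial copies, so Lemma 1 applies to each.

**Tracer pairs.** Let $a_h,b_h$ be $d\times d$ permutation matrices. With $u,\nu_0,\dots,\nu_{H-1}$ independent standard Gaussian vectors, define

$$P:\ x_h=\sqrt{1-\lambda}\,a_hu+\sqrt\lambda\,\nu_h,\qquad Q:\ x_h=\sqrt{1-\lambda}\,b_hu+\sqrt\lambda\,\nu_h. \tag{9}$$

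This pair has one-time law $\mathcal N(0,I)$ and floor $\lambda$. Put

$$T_0=\frac1H\sum_ha_h^{-1}b_h,\qquad q_n=\frac1d\operatorname{tr}\left[(T_0T_0^\top)^n\right].$$

**Lemma 2 (Spectral obstruction).** *Suppose the pair (9) has a rethreading as in the conclusion of Lemma 1, with displacement at most $2\sin(\psi/2)$, where $\psi\ge0$ and $2\phi+\psi\le\pi/2$. Then*

$$\cos^{2n}(2\phi+\psi)\le Mq_n\qquad\text{for all }n\ge1. \tag{10}$$

*If the rethreading is exact and $0<\lambda<1/2$, then with $\epsilon=8\lambda/H$,*

$$(1-2\lambda)^2\le2\epsilon M\sum_{n\ge1}\frac{q_n}{(1+\epsilon)^n}. \tag{11}$$

*Proof.* Define isometries $A,B:\mathbb R^{Md}\to\mathbb R^{HMd}$ by

$$(Af)_{h,m}=H^{-1/2}a_hf_m,\qquad (Bf)_{h,\gamma_h(m)}=H^{-1/2}b_hf_m .$$

Their ranges are the noise-free ensembles of the two laws. Writing $\Gamma_h$ for the matrix of $\gamma_h$, we have

$$T:=A^\top B=\frac1H\sum_h\Gamma_h\otimes a_h^{-1}b_h .$$

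In the expansion of $\operatorname{tr}[(TT^\top)^n]$, each term is a product of traces of two permutation matrices. The first trace is at most $M$ and the second is nonnegative. Hence

$$\operatorname{tr}[(TT^\top)^n]\le Md\,q_n. \tag{12}$$

The matrix $\Sigma_P$ has eigenvalue $(1-\lambda)H+\lambda=H\cos^2\phi$ on noise-free paths, and eigenvalue $\lambda$ on their orthogonal complement. Split a fixed vector $z$ into its $M$ original paths $z_m$. Cauchy–Schwarz gives $\mathbb E(z^\top X)^2\le M\sum_mz_m^\top\Sigma_Pz_m$, so

$$\mathbb E(z^\top X)^2\le\begin{cases}MH\cos^2\phi\,\|z\|^2&\text{for all }z,\\ M\lambda\,\|z\|^2&\text{if }A^\top z=0.\end{cases} \tag{13}$$

The same bounds hold for $X'$ with $B$ in place of $A$.

Now work in the Hilbert space of square-integrable random vectors. Both $X$ and $X'$ have squared norm $HMd$, so the angle between them is at most $\psi$. Their projections $U=AA^\top X$ and $U'=BB^\top X'$ have squared norm $S=HMd\cos^2\phi$. Each vector therefore makes angle $\phi$ with its projection. By the triangle inequality for angles, $\angle(U,U')\le2\phi+\psi$.

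Take a full singular value decomposition $T=\sum_j\sigma_ju_jv_j^\top$, where $0\le\sigma_j\le1$. Define

$$\xi_j=X^\top Au_j,\qquad \xi_j'=X'^\top Bv_j,\qquad w_j=\frac{\mathbb E\xi_j^2+\mathbb E\xi_j'^2}{2S}.$$

Then $\sum_jw_j=1$, and $w_j\le1/d$ by (13). Moreover,

$$\cos(2\phi+\psi)\le\frac{\mathbb E\,U^\top U'}S=\frac1S\sum_j\sigma_j\,\mathbb E\xi_j\xi_j'\le\sum_j\sigma_jw_j. \tag{14}$$

By Jensen's inequality, the $2n$-th power of the right side is at most $\frac1d\sum_j\sigma_j^{2n}$. With (12), this proves (10).

Suppose next that $X=X'$ and $0<\lambda<1/2$. The vector $Au_j-\sigma_jBv_j$ is annihilated by $B^\top$, and $Bv_j-\sigma_jAu_j$ is annihilated by $A^\top$. Both have squared norm $1-\sigma_j^2$. By (13), the variables $\xi_j-\sigma_j\xi_j'$ and $\xi_j'-\sigma_j\xi_j$ each have second moment at most $M\lambda(1-\sigma_j^2)$. The identity

$$(1-\sigma_j^2)\xi_j=(\xi_j-\sigma_j\xi_j')+\sigma_j(\xi_j'-\sigma_j\xi_j)$$

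then yields $(1-\sigma_j^2)\mathbb E\xi_j^2\le4M\lambda$, and likewise for $\xi_j'$.

Since $\cos^2\phi\ge1/2$, we get $(1-\sigma_j^2)w_j\le\epsilon/d$. Adding $\epsilon w_j\le\epsilon/d$ gives $(1+\epsilon-\sigma_j^2)w_j\le2\epsilon/d$. Using $\cos2\phi\ge1-2\lambda$ and (14) with $\psi=0$,

$$(1-2\lambda)^2\le\sum_j\sigma_j^2w_j\le\frac{2\epsilon}d\sum_j\frac{\sigma_j^2}{1+\epsilon-\sigma_j^2}=\frac{2\epsilon}d\sum_{n\ge1}\frac{\operatorname{tr}[(TT^\top)^n]}{(1+\epsilon)^n}.$$

Applying (12) proves (11). □

**Proof of Theorem 1, necessity.** The matrices $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group (Sanov, 1947). Their two products are the hyperbolic matrices

$$a=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad b=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$

These are noncommuting elements of a free group, so they too generate freely.

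For a prime $p$, let $a_h,b_h$ be the permutations of the grid $\mathbb Z_p^2$ induced by $a^h,b^h$. The resulting tracer pair is stationary in time. A fixed nonidentity integer matrix fixes at most $p$ of the $p^2$ grid points once $p$ is large. Thus, as $p\to\infty$, $q_n$ tends to the fraction of sequences $(h_1,k_1,\dots,h_n,k_n)$ for which

$$a^{-h_1}b^{h_1-k_1}a^{k_1-h_2}\cdots b^{h_n-k_n}a^{k_n}=I .$$

Deleting two equal adjacent indices leaves this word unchanged. If a nonempty sequence remains after all such deletions, its inner exponents are nonzero and the word is not the identity. The sequences that disappear entirely are the closed walks of length $2n$ from a fixed root of the $H$-regular tree.

To count these walks, fix the sequence of distances from the root, and suppose it has $k$ excursions. It is followed by $H^k(H-1)^{n-k}\le2^k(H-1)^n$ walks. Giving each excursion a sign produces each closed walk on $\mathbb Z$ once, so the factors $2^k$ sum to $\binom{2n}n$. Therefore

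$$\lim_{p\to\infty}q_n\le\binom{2n}n\frac{(H-1)^n}{H^{2n}}\le\frac{\cos^{2n}\theta}{\sqrt{\pi n}}.$$

Suppose a finite $M$ works for some $0\le\delta\le2\sin(\theta/2-\phi)$. Apply Lemmas 1 and 2 with $\psi=\theta-2\phi$, and let $p\to\infty$ in (10). This gives $M\ge\sqrt{\pi n}$ for every $n$, a contradiction. □

## D ENSEMBLE SIZE FOR MODAL PAIRS

**Lemma 3 (Periodic extension).** *Let $R=(r(h-k))_{0\le h,k<H}$ be Hermitian Toeplitz, with $r(0)=1$ and $R\succeq\lambda I$ for some $0<\lambda<1$. If $M\ge2H^{3/2}/\sqrt\lambda$, there is a positive semidefinite function $c$ on $\mathbb Z_M$ with $c(\ell)=r(\ell)$ for $|\ell|<H$.*

*Proof.* By the Carathéodory–Toeplitz theorem, a positive semidefinite Toeplitz matrix with unit diagonal is the moment matrix of a probability measure on the circle. Apply this to $(R-\lambda I)/(1-\lambda)$. We obtain $r(\ell)=\int e^{i\ell\omega}d\nu$ with $\nu=\lambda\,\mathrm{Unif}+(1-\lambda)\nu_0$ for some probability measure $\nu_0$.

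It suffices to match these moments by a probability measure on the grid $2\pi\mathbb Z_M/M$. If none exists, separation gives a real trigonometric polynomial $g$ of degree less than $H$ that is nonnegative on the grid and has $\int g\,d\nu<0$.

Since $M\ge2H$, the Fourier coefficients of $g$ are grid averages, so $|\hat g_k|\le\hat g_0$. Hence $\|g''\|_\infty\le\frac23H^3\hat g_0$. Comparing $g$ with its linear interpolant on the grid gives

$$g\ge-\frac18\left(\frac{2\pi}M\right)^2\frac23H^3\hat g_0\ge-\lambda\hat g_0 .$$

Then $\int g\,d\nu\ge\lambda\hat g_0-(1-\lambda)\lambda\hat g_0\ge0$, a contradiction. □

**Proof of Theorem 2.** *Upper bound in (6).* Treat the modes independently, scaling each nonzero mode to unit variance. Lemma 3 extends its correlation functions under $P$ and $Q$ to functions $c,c'$ on $\mathbb Z_M$. Define

$$K\big((h,m),(k,n)\big)=c\big((h-m)-(k-n)\big)\,c'(m-n). \tag{15}$$

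This kernel is positive semidefinite by the Schur product theorem. Sample a Gaussian array with covariance $K$, circular for a complex mode and with covariance $\operatorname{Re}K$ for a real one.

On an original path, $m=n$ and $K=c(h-k)$. On a new path under $\gamma_h(j)=j+h$, we have $h-m=k-n$ and $K=c'(h-k)$. The same permutations serve every mode.

*Lower bound in (6).* In (9), take $a_h=I$ and let $b_h$ shift a ring of $d$ sites by $h$. This pair is stationary modal. The squared singular values of $T_0$ are $F(\pi k/d)$ for $0\le k<d$, where

$$F(x)=\frac{\sin^2Hx}{H^2\sin^2x},\qquad F(0)=1.$$

Apply Lemma 1 and (11), and let $d\to\infty$:

$$(1-2\lambda)^2\le\frac{2\epsilon M}\pi\int_0^\pi\frac{F(x)}{1+\epsilon-F(x)}\,dx .$$

We use the identity $H^2\csc^2Hx=\sum_{k=0}^{H-1}\csc^2(x-k\pi/H)$. For $0<x<\pi$, some $k\ge1$ in this sum has $|x-k\pi/H|\le\pi/H$. Keeping that term and the term $k=0$ gives $1/F(x)\ge1+(H/\pi)^2\sin^2x$. Therefore

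$$\frac1\pi\int_0^\pi\frac{F\,dx}{1+\epsilon-F}\le\frac1\pi\int_0^\pi\frac{dx}{\epsilon+(H/\pi)^2\sin^2x}=\frac1{\sqrt{\epsilon(\epsilon+H^2/\pi^2)}}\le\frac\pi{H\sqrt\epsilon}.$$

It follows that $(1-2\lambda)^2\le2\pi\sqrt8\,M\sqrt\lambda/H^{3/2}$, and $2\pi\sqrt8<18$.

*The case $\lambda\ge1/2$.* For $m\in\mathbb Z_H$, draw independent paths

$$Y^m\sim\mathcal N(0,\Sigma_P-\tfrac12\Sigma^\circ),\qquad Z^m\sim\mathcal N(0,\Sigma_Q-\tfrac12\Sigma^\circ),$$

and set $X_{h,m}=Y^m_h+Z_h^{m-h}$. On an original path, the $Z$ terms are independent and restore the missing covariance $\frac12\Sigma^\circ$. On a new path under $\gamma_h(j)=j+h$, the $Y$ terms do the same. Thus $H$ members suffice.

Conversely, suppose $M<H$ and apply Lemma 1. A new path must meet some original path at two distinct times, so $P$ and $Q$ have the same covariance between those times. This fails for the scalar pair with covariances $I$ and $(1-\lambda)\mathbf 1\mathbf 1^\top+\lambda I$. □

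**Proof of Proposition 1.** In (9), take $a_h=I$ and let $b_h$ shift a sufficiently large ring by $(H+1)^h$ sites. This pair is modal. For $n\le H$, a sum of $n$ such shifts determines its terms up to order, so $q_n\le n!/H^n$.

Put $x=(1-2\lambda)^2H$. The claim is trivial if $x<1$. Otherwise take $n=\lfloor x\rfloor$. Lemma 1 and (10) give

$$M\ge\frac{x^n}{n!}\ge\frac{n^n}{n!}\ge2^{n-1}\ge2^{x-2}.\qquad\square$$

**Proof of Proposition 2.** Let $M=2H-2$ and $c(j)=\rho^{\min(j,M-j)}$ for $0\le j<M$. The cycle $\mathbb Z_M$ embeds isometrically in the Hamming cube $\{0,1\}^{H-1}$: switch the coordinates on in order, then off in the same order.

The kernel $\rho^{\text{Hamming distance}}$ is a product of positive semidefinite kernels, one per coordinate. Hence $c$ is positive semidefinite. It agrees with $\rho^{|\ell|}$ for $|\ell|<H$, and convex combinations inherit both properties. Construction (15) now applies.

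For the lower bound, $\rho^\ell\ne\rho'^\ell$ at every positive lag. The last paragraph of the proof of Theorem 2 therefore rules out $M<H$. □

## E DERIVATION OF THE DETECTION BUDGET

**Proof of Proposition 3.** The pair is stationary modal with a positive floor that depends only on $R,R'$. Theorem 2 supplies $M$, and (1) gives $\mathbb E\hat\Delta=\frac12D_E(P,Q)$.

Let $\zeta$ be the squared distance between two independent paths, each drawn from $P$ or $Q$. In every case its mean is $\tau=2H\operatorname{tr}\Sigma_x$. Write

$$\sqrt\zeta=\frac{\zeta+\tau}{2\sqrt\tau}-e(\zeta),\qquad 0\le e(\zeta)=\frac{(\sqrt\zeta-\sqrt\tau)^2}{2\sqrt\tau}\le\frac{\sqrt\tau}2\left(\frac\zeta\tau-1\right)^2 .$$

Squared distances add over time, and rethreading only permutes the states at each time. Hence, for every outcome,

$$\sum_m\|\tilde X_m-y\|^2=\sum_m\|X_m-y\|^2,\qquad\sum_{m,n}\|\tilde X_m-\tilde Z_n\|^2=\sum_{m,n}\|X_m-Z_n\|^2 .$$

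The affine part of the square root therefore cancels in (7). Four averages of $e$ remain, with total absolute weight $3$. The inequalities of Minkowski and Jensen give

$$\|\hat\Delta\|_{L^2}\le\tfrac32\sqrt\tau\,\max_\zeta\|\zeta/\tau-1\|_{L^4}^2 .$$

The difference of the two paths has covariance $\Sigma_x\otimes W$ with $W\in\{2R,R+R',2R'\}$. Thus

$$\operatorname{Var}(\zeta/\tau)=\frac{2\|W\|_F^2}{D(2H)^2}\le\frac2{DD_t}.$$

Gaussian hypercontractivity states that $\|g\|_{L^4}\le3\|g\|_{L^2}$ for Gaussian polynomials $g$ of degree at most two. Consequently $\|\hat\Delta\|_{L^2}\le27\sqrt\tau/(DD_t)$.

Proposition 1 of Anonymous (2026) states that, for fixed $R,R'$ and $D\to\infty$,

$$\frac{D_E(P,Q)}{\sqrt\tau}=\frac{\eta^2}{8D}+O(D^{-3/2}).$$

So $\mathbb E\hat\Delta=(1+o(1))\sqrt\tau\,\eta^2/(16D)$. Taking the ratio proves the claim with $C=432^2$, a constant we have not optimized. □
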